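# Adaptive matrix algebras that keep the accuracy of a given algebra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive $\mathcal L^{(k)}$QN methods replace a matrix $B$ by its projection onto a matrix algebra, chosen so that the action of $B$ on a vector $\mathbf s$ is unchanged. We ask how much accuracy this constraint costs, compared with the projection onto an algebra given in advance. For real symmetric matrices and real orthogonal transforms, we prove that $p(\delta)$ Householder reflections, added to any given transform, preserve the action exactly and increase the Frobenius error by a factor of at most $1+\delta$. The number $p(\delta)$ depends only on $\delta$, and its optimal value lies between a multiple of $\log(1/\delta)$ and a power of $1/\delta$. With at most three reflections, as in the known methods, no bounded factor can be guaranteed. The upper bound is an existence result with very large constants.

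**MSC:** 15A60, 65F35, 65K10, 90C53

**Keywords:** Matrix algebras; Householder matrices; Quasi-Newton methods; Matrix nearness problems

## 1. Introduction

Secant BFGS-type methods minimize $f:\mathbb R^n\to\mathbb R$ by the iteration

$$\mathbf x_{k+1}=\mathbf x_k-\lambda_kB_k^{-1}\mathbf g_k,\qquad B_{k+1}=\Phi(\tilde B_k,\mathbf s_k,\mathbf y_k).\tag{1}$$

Here $\mathbf g_k=\nabla f(\mathbf x_k)$, $\mathbf s_k=\mathbf x_{k+1}-\mathbf x_k$, $\mathbf y_k=\mathbf g_{k+1}-\mathbf g_k$, and $\Phi$ is the BFGS update. The matrix $\tilde B_k$ is a cheap substitute for $B_k$. In the $\mathcal L$QN methods of [4], it is the Frobenius projection of $B_k$ onto a fixed algebra $\mathcal L^0$ of matrices diagonalized by a fast transform $U_0$.

Cipolla, Di Fiore, Tudisco and Zellini [1] let the algebra vary with $k$ so that

$$\sigma_k\tilde B_k\mathbf s_k=B_k\mathbf s_k,\qquad \sigma_k>0.\tag{2}$$

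This makes the Secant and Non-Secant directions parallel and leads to a convergence theorem. They asked for a low complexity algebra whose projection satisfies (2) (their Totally Non-Linear Problem), and they solved a hybrid variant with two Householder reflections. Cipolla, Di Fiore and Zellini [2,3] later solved the original problem, with $\sigma_k=1$, using two reflections obtained from a Krylov space. A third reflection yields quadratic termination [3].

These constructions control $\tilde B_k$ on one or two vectors. They do not compare the error $B_k-\tilde B_k$ with that of $\mathcal L^0$, although a small error is the reason for choosing a particular fast transform. The importance of accuracy is pointed out in [3, Section 4], and approximation by a few reflections without the constraint (2) is studied in [5]. We know of no estimate that combines the two requirements.

We therefore look for an algebra with three properties:

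- its transform is $U_0$ times a number of reflections that does not depend on $n$;
- the projection of $B$ has exactly the same action as $B$ on a given vector;
- the projection approximates $B$ about as well as the projection onto $\mathcal L^0$.

We prove that such an algebra exists for every real symmetric $B$, every vector and every real orthogonal $U_0$. For $0<\delta\le1$, a number $O(\delta^{-54})$ of reflections keeps the Frobenius error within a factor $1+\delta$ (Theorem 1). No assumption on eigenvalue gaps or conditioning is needed.

We also prove two limitations, which hold even for the hybrid variant and with $\sigma$ free. With at most three reflections the loss can be arbitrarily large (Theorem 2). No fixed number of reflections removes the loss altogether (Theorem 3).

The proof of Theorem 1 has two parts. If the vector is spread over the spectrum, a small rotation of bounded rank suffices, and a contraction computes it (Section 4). The general case reduces to this one after the largest spectral components of the vector are turned into basis vectors (Section 5). This reduction uses spectral projectors of $B$, and we do not claim that it is cheap.

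## 2. Notation and preliminaries

All matrices are real, and pd means symmetric positive definite. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. An inequality written with $\|\cdot\|_\bullet$ holds for both matrix norms.

We write $d(\mathbf z)$ for the diagonal matrix with diagonal $\mathbf z$, and $\operatorname{diag}M$ for the diagonal part of $M$. A matrix is *hollow* if its diagonal is zero. The Householder reflection along $\mathbf x$ is $H(\mathbf x)=I-2\mathbf x\mathbf x^T/\|\mathbf x\|^2$.

For $U$ orthogonal and $B$ symmetric, set

$$\mathcal L=\operatorname{sd}U=\{Ud(\mathbf z)U^T:\mathbf z\in\mathbb R^n\},\qquad \mathcal L_B=U\operatorname{diag}(U^TBU)\,U^T .$$

**Lemma 1.**

1. *For orthogonal $U$ and $U_0$, the matrix $UU_0^T$ is a product of at most $p$ reflections if and only if $\operatorname{rank}(U-U_0)\le p$.*
2. *If $A\in\mathcal L$, then $\|B-\mathcal L_B\|_F\le\|B-A\|_F$ and $\|B-\mathcal L_B\|\le2\|B-A\|$.*
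3. *We have $\mathcal L_B\mathbf s=B\mathbf s$ if and only if every column $\mathbf u$ of $U$ satisfies*

$$\mathbf u^TB\mathbf s=(\mathbf u^TB\mathbf u)(\mathbf u^T\mathbf s).\tag{3}$$

**Proof.** Item 1 is classical. Each reflection changes the rank by at most one. Conversely, if $Q$ is orthogonal and $Q\mathbf x\ne\mathbf x$, then $H(Q\mathbf x-\mathbf x)Q$ fixes $\mathbf x$ and every vector fixed by $Q$. For item 2, observe that $U^T(B-\mathcal L_B)U$ is the off-diagonal part of $U^T(B-A)U$. Item 3 is the equality $\mathcal L_B\mathbf s=B\mathbf s$ written in the basis $U$. □

By item 1 we may count reflections by ranks. A change of basis always allows us to assume $U_0=I$.

## 3. The accuracy problem

**Problem 1.** *Given a symmetric $B$, a vector $\mathbf s$, an algebra $\mathcal L^0=\operatorname{sd}U_0$ and $C\ge1$, find an orthogonal $U$, with $\operatorname{rank}(U-U_0)$ small, such that $\mathcal L=\operatorname{sd}U$ satisfies*

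$$\mathcal L_B\mathbf s=B\mathbf s,\qquad \|B-\mathcal L_B\|_F\le C\,\|B-\mathcal L^0_B\|_F .$$

An eigenvector matrix of $B$ satisfies both conditions, but in general it needs about $n$ reflections. The construction of [2,3] satisfies the first condition with two reflections, by placing $\mathbf s$ in the span of two columns of $U$. However, the columns of an accurate $U$ must be approximate eigenvectors of $B$, so an accurate solution cannot in general concentrate $\mathbf s$ in this way.

For $0<\delta\le1$, let $p(\delta)$ be the least $p$ such that Problem 1 with $C=1+\delta$ has a solution with $\operatorname{rank}(U-U_0)\le p$, for all $n$ and all data. Theorems 1–3 give

$$\max\Big\{4,\ \tfrac1{256}\log_2\tfrac1\delta\Big\}\le p(\delta)\le c\,\delta^{-54},\tag{4}$$

where $c$ is an absolute constant.

## 4. Existence of solution for spread vectors

Let $D=d(d_1,\dots,d_n)$. We say that a unit vector $\mathbf w$ is *$(\eta,\Delta)$-spread for $D$* if

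$$\sum_{k:\,|d_k-t|\le\Delta}w_k^2\le\eta\qquad\text{for every }t\in\mathbb R .$$

The next lemma approximates the kernel $1/(d_i-d_k)$ by truncated geometric series, as in multipole methods [6]. Because the error is weighted by $\mathbf w$, the rank does not depend on the range of the $d_k$.

**Lemma 2.** *Let $0<\eta\le1$ and $\Delta>0$, and let $\mathbf w$ be $(\eta,\Delta)$-spread for $D$. There is a matrix $T$ of rank $O(\eta^{-2}\log(2/\eta))$ such that, for every $i$,*

$$\sum_kT_{ik}^2\le\frac4{\Delta^2},\qquad \sum_k\big((d_i-d_k)T_{ik}-w_k\big)^2\le6\eta .$$

**Proof.** Sort the $d_k$, and call $w_k^2$ the mass of the index $k$. Each mass is at most $\eta$. Group the indices greedily into consecutive cells of mass at most $\eta$. Two neighbouring cells have total mass greater than $\eta$, so the number of cells is $m\le3/\eta$. Let $\alpha_b$ and $\beta_b$ be the least and greatest $d_k$ in cell $b$. Let $q$ be the least positive integer with $4^{-q}\le\eta$.

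Fix $i$ and put $t=d_i$. Discard the cells for which $[\alpha_b,\beta_b]$ meets $[t-\Delta,t+\Delta]$. At most two of these intervals are not contained in $[t-\Delta,t+\Delta]$, so the discarded mass is at most $3\eta$.

Call a remaining cell to the right of $t$ *long* if $\beta_b-\alpha_b>2(\alpha_b-t)$. Discard the first long cell $a$, if there is one. On each other remaining cell to the right of $t$, define a function $\phi(u)=(1-\xi^q)/(t-u)$ as follows.

- If the cell precedes $a$, or there is no long cell, let $c$ be its midpoint and put $\xi=(u-c)/(t-c)$. Then $\phi(u)=\sum_{j=0}^{q-1}(u-c)^j/(t-c)^{j+1}$.
- If the cell follows $a$, put $c=\alpha_a$ and $\xi=(t-c)/(u-c)$. Then $\phi(u)=-\sum_{j=0}^{q-1}(t-c)^j/(u-c)^{j+1}$.

In both cases $|\xi|\le1/2$ on the cell. Proceed symmetrically to the left of $t$.

Set $T_{ik}=w_k\phi(d_k)$ on the retained cells and $T_{ik}=0$ elsewhere. The first estimate follows from $|\phi|\le2/\Delta$. The second follows because the total discarded mass is at most $5\eta$, while $|(t-u)\phi(u)-1|\le2^{-q}$ on the retained cells.

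On a given cell, every row of $T$ is a combination of the vectors $(w_kd_k^{\,j})_k$, $0\le j<q$, and $(w_k(d_k-c)^{-j})_k$, $1\le j\le q$. Here $c$ runs over the endpoints of cells that lie outside the interval of the given cell. Hence $\operatorname{rank}T\le qm(2m+1)$. □

The weight $\Omega$ in the next result will be needed in Section 5.

**Proposition 1.** *Let $0<\delta\le1$ and $\varepsilon>0$, and put $\eta=(\delta/60)^2$ and $\Delta=1400\,\varepsilon/\delta$. Let $B=D+N$, with $D$ diagonal, $N$ symmetric and hollow, and $\|N\|\le\varepsilon$. Let $\Omega$ be diagonal with entries in $(0,1]$ and $\Omega N=N$. Assume that $\mathbf s\neq\mathbf 0$ and that $\mathbf w=\Omega\mathbf s/\|\Omega\mathbf s\|$ is $(\eta,\Delta)$-spread for $D$.*

*Then there is an orthogonal $Q$, with $\operatorname{rank}(Q-I)=O(\delta^{-4}\log(2/\delta))$, such that $\mathcal L=\operatorname{sd}Q$ satisfies*

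$$\mathcal L_B\mathbf s=B\mathbf s,\qquad \|B-\mathcal L_B-\Omega PNP\Omega\|_F\le\delta\varepsilon,\qquad P=I-\mathbf w\mathbf w^T .$$

*In particular, $\|B-\mathcal L_B\|_\bullet\le\|N\|_\bullet+\delta\varepsilon$.*

**Proof.** Scale $\mathbf s$ so that $\Omega\mathbf s=\mathbf w$. For $\|\mathbf r\|\le2\varepsilon$ put

$$\mathbf r'=\mathbf r-\tfrac12(\mathbf w^T\mathbf r)\mathbf w,\qquad E(\mathbf r)=\mathbf r'\mathbf w^T+\mathbf w\mathbf r'^T .$$

Direct calculation gives $\|\mathbf r'\|\le\|\mathbf r\|$ and

$$E(\mathbf r)\mathbf w=\mathbf r,\qquad \|E(\mathbf r)\|_F\le\sqrt2\,\|\mathbf r\|,\qquad N-E(N\mathbf w)=PNP.\tag{5}$$

With $T$ from Lemma 2, define

$$\hat K=T^Td(\mathbf r')-d(\mathbf r')T,\qquad K=\Omega\hat K\Omega,\qquad Q=e^K .$$

Then $Q$ is orthogonal and $\operatorname{rank}(Q-I)\le2\operatorname{rank}T$. Lemma 2 gives

$$\kappa:=\|\hat K\|_F\le\frac{8\varepsilon}{\Delta}\le\frac14,\qquad \|\hat KD-D\hat K-E(\mathbf r)\|_F\le4\sqrt{6\eta}\,\varepsilon\le\frac{\delta\varepsilon}6 .\tag{6}$$

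We estimate the nonlinear terms in the norm $|M|=\|\Omega^{-1}M\Omega^{-1}\|_F$. Write $\operatorname{ad}M=KM-MK$. Since $\|\Omega\|\le1$, we have

$$|\operatorname{ad}M|\le2\kappa\,\|\Omega^{-1}M\Omega^{-1}\|\le2\kappa|M|,\qquad |\operatorname{diag}M|\le|M| .$$

As $N=\Omega N\Omega$, it follows that $|\operatorname{ad}N|\le2\kappa\varepsilon$. As $D$ commutes with $\Omega$, (5) and (6) give $|\operatorname{ad}D|\le4\varepsilon$. Thus $|\operatorname{ad}B|\le5\varepsilon$.

Let $D'=\operatorname{diag}(Q^TBQ)$. In the series $Q^TBQ=\sum_{j\ge0}(-\operatorname{ad})^jB/j!$, the terms $N$ and $\operatorname{ad}D$ are hollow. Therefore

$$|D'-D|\le2\kappa\varepsilon+5\varepsilon\sum_{j\ge2}\frac{(2\kappa)^{j-1}}{j!}\le12\kappa\varepsilon .$$

Expanding $\mathcal L_B=QDQ^T+Q(D'-D)Q^T$ in the same way, we find

$$|\mathcal L_B-D-\operatorname{ad}D|\le8\kappa\varepsilon+12\kappa\varepsilon\,e^{2\kappa}\le28\kappa\varepsilon\le\frac{\delta\varepsilon}6 .$$

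Together with (6), this gives

$$B-\mathcal L_B=\Omega\big(N-E(\mathbf r)-F(\mathbf r)\big)\Omega,\qquad \|F(\mathbf r)\|_F\le\frac{\delta\varepsilon}3,\tag{7}$$

where $F$ is continuous. By (5), the equality $\mathcal L_B\mathbf s=B\mathbf s$ is equivalent to

$$\mathbf r=N\mathbf w-F(\mathbf r)\mathbf w .\tag{8}$$

The right-hand side maps the ball $\|\mathbf r\|\le2\varepsilon$ into itself, so (8) has a solution by Brouwer's theorem. This solution satisfies $\|\mathbf r-N\mathbf w\|\le\delta\varepsilon/3$. By (5) and (7), the required error is at most $(\sqrt2+1)\delta\varepsilon/3\le\delta\varepsilon$. □

**Remark 1.** For $\Omega=I$, the matrix $B-PNP=D+E(N\mathbf w)$ is Powell's symmetric Broyden update [7] of $D$ for the pair $(\mathbf s,B\mathbf s)$. Proposition 1 thus approximates that update by a true projection of $B$, with the action still exact.

**Remark 2.** Equation (8) can be solved by iteration. If $Q^T$ is read as $e^{-K}$, then $F$ is holomorphic in $\mathbf r$, and the proof of (7) is valid for complex $\mathbf r$. Cauchy's estimate shows that $F$ has Lipschitz constant at most $1/2$ on the ball $\|\mathbf r\|\le4\varepsilon/3$, which the right-hand side of (8) maps into itself. Each iteration takes $O(\rho)$ products with $B$ and $O(\rho^2n)$ further operations, where $\rho$ is the rank bound of Lemma 2.

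## 5. Existence of solution in the general case

We first show that eigenvectors of $B$ can be inserted into a given basis with an arbitrarily small loss.

**Lemma 3.** *Let $B$ be symmetric, $A\in\operatorname{sd}U_0$ and $\|B-A\|\le\varepsilon$, with $\varepsilon>0$. Let $B\mathbf x=\theta\mathbf x$ with $\|\mathbf x\|=1$, and let $\ell\ge2$ be an integer.*

*Then there are an orthogonal $U$, having $\mathbf x$ as a column, and $A'\in\operatorname{sd}U$ such that*

$$\operatorname{rank}(U-U_0)\le3\ell^4,\qquad A'\mathbf x=\theta\mathbf x,\qquad \|B-A'\|_\bullet\le\|B-A\|_\bullet+\frac{12\varepsilon}{\ell}.$$

**Proof.** We may assume $U_0=I$ and $\theta=0$. Write $A=D$ and $N=B-D$. Then $\|D\mathbf x\|=\|N\mathbf x\|\le\varepsilon$.

Let $\mathbf x'$ be the normalized restriction of $\mathbf x$ to the indices with $|d_i|\le\ell\varepsilon$. Put $P=I-\mathbf x'\mathbf x'^T$ and $c=\mathbf x^T\mathbf x'$. We have

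$$\|P\mathbf x\|\le1/\ell,\qquad c\ge\sqrt3/2,\qquad \|B\mathbf x'\|\le\varepsilon/c+\varepsilon\le3\varepsilon .$$

The reflection $H=H(\mathbf x+\mathbf x')$ takes $-\mathbf x'$ to $\mathbf x$. With $\mathbf y=P\mathbf x/(1+c)$, it can be written as

$$H=P-(\mathbf x+\mathbf x')\mathbf y^T-\mathbf x\mathbf x'^T .$$

Since $B\mathbf x=\mathbf 0$, we obtain $HBH=(P-\mathbf x'\mathbf y^T)^TB(P-\mathbf x'\mathbf y^T)$. Hence

$$\|HBH-PBP\|_F\le3\varepsilon\,(2\|\mathbf y\|+\|\mathbf y\|^2)\le9\varepsilon/\ell .\tag{9}$$

Split $[-\ell\varepsilon,\ell\varepsilon]$ into $\ell^4$ intervals of length $2\varepsilon/\ell^3$, and group the coordinates according to the interval containing $d_i$. In each group on which $\mathbf x'$ is nonzero, use at most one reflection, acting on that group only, to take a coordinate vector to the normalized piece of $\mathbf x'$. Let $Q_1$ be the product of these reflections, and put $D_1=Q_1DQ_1^T$.

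Each block of $D_1-D$ has rank at most 2 and norm at most $2\varepsilon/\ell^3$. Therefore

$$\|D_1-D\|_F\le3\varepsilon/\ell .\tag{10}$$

The pieces of $\mathbf x'$ span a space $Y$ that is generated by at most $\ell^4$ columns of $Q_1$ and is invariant under $D_1$. The matrix $PD_1P$ leaves $Y$ invariant, annihilates $\mathbf x'$, and agrees with $D_1$ on $Y^\perp$. It is therefore diagonalized by a matrix $Q$ obtained from $Q_1$ by replacing those columns with an orthonormal basis of $Y$ that contains $-\mathbf x'$.

Take $U=HQ$ and $A'=HPD_1PH$. Then $\mathbf x$ is a column of $U$, $A'\mathbf x=\mathbf 0$, and $\operatorname{rank}(U-I)\le1+2\ell^4$. Finally,

$$H(B-A')H=PNP+(HBH-PBP)+P(D-D_1)P,$$

so (9) and (10) give the estimate. □

**Lemma 4.** *Let $B$, $A$, $U_0$ and $\varepsilon$ be as in Lemma 3, and let $0<\tau\le1$. Let $\mathbf x_1,\dots,\mathbf x_r$ be orthonormal eigenvectors of $B$.*

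*Then there are an orthogonal $U$, having these vectors among its columns, and $A'\in\operatorname{sd}U$ such that*

$$\operatorname{rank}(U-U_0)\le3r\lceil24r/\tau\rceil^4,\qquad \|B-A'\|_\bullet\le\|B-A\|_\bullet+\tau\varepsilon .$$

**Proof.** Apply Lemma 3 $r$ times, with $\ell=\lceil24r/\tau\rceil$ and with $2\varepsilon$ in place of $\varepsilon$. Each application adds at most $\tau\varepsilon/r$ to the error, so the spectral error never exceeds $2\varepsilon$.

The error matrix vanishes on the vectors already inserted. Their orthogonal complement is invariant under both matrices and is spanned by the remaining columns. We perform the next application in this complement. □

**Theorem 1.** *There is an absolute constant $c$ with the following property. Let $0<\delta\le1$, let $B$ be real symmetric, let $\mathbf s\in\mathbb R^n$, and let $U_0$ be real orthogonal. Put $\mathcal L^0=\operatorname{sd}U_0$ and $N=B-\mathcal L^0_B$.*

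*Then there are $p\le c\,\delta^{-54}$ reflections $H_1,\dots,H_p$ such that $\mathcal L=\operatorname{sd}(H_1\cdots H_pU_0)$ satisfies*

$$\mathcal L_B\mathbf s=B\mathbf s,\qquad \|B-\mathcal L_B\|_F\le\|N\|_F+\delta\|N\|,\qquad \|B-\mathcal L_B\|\le(2+\delta)\|N\| .$$

*In particular, Problem 1 is solved with $C=1+\delta$.*

**Proof.** Put $\varepsilon=\|N\|$. We may assume $\varepsilon>0$ and $\mathbf s\ne\mathbf 0$. Let $\tau=\delta/17$, let $J$ be a positive integer to be fixed in Step 4, and put $h=\tau\varepsilon/\sqrt J$.

*Step 1. The largest spectral components.* Partition $\mathbb R$ into half-open intervals of length $h$, called windows. Write $\mathbf s=\sum_j\mathbf s_j$, where $\mathbf s_j$ is the component of $\mathbf s$ in the spectral subspace of $B$ belonging to the $j$-th window. Number the windows so that $\|\mathbf s_1\|\ge\|\mathbf s_2\|\ge\cdots$.

For each $j\le J$ with $\mathbf s_j\ne\mathbf 0$, we apply the Krylov construction of [2,3] to $\mathbf s_j$. Let $V_j=\operatorname{span}\{\mathbf s_j,B\mathbf s_j\}$, and choose an orthonormal basis of $V_j$ that diagonalizes the compression of $B$ to $V_j$. We call its elements Ritz vectors.

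If $B^2\mathbf s_j\notin V_j$, add a unit vector $\mathbf q_j\in V_j+\operatorname{span}\{B^2\mathbf s_j\}$ orthogonal to $V_j$. Otherwise put $\mathbf q_j=\mathbf 0$ and add nothing. Every Ritz vector $\mathbf v\in V_j$ satisfies

$$B\mathbf v\in\operatorname{span}\{\mathbf v,\mathbf q_j\}.\tag{11}$$

Collect all these vectors, at most $3J$ in number, as the columns of $X$. They are orthonormal, because different windows have orthogonal spectral subspaces.

Each of them satisfies (3). Indeed, for a Ritz vector $\mathbf v\in V_j$,

$$\mathbf v^TB\mathbf s=\mathbf v^TB\mathbf s_j=(\mathbf v^TB\mathbf v)\,\mathbf v^T\mathbf s_j=(\mathbf v^TB\mathbf v)\,\mathbf v^T\mathbf s,$$

while $\mathbf q_j$ is orthogonal to both $\mathbf s$ and $B\mathbf s$.

*Step 2. Insertion.* Let $\Theta$ be the diagonal matrix of the window midpoints corresponding to the columns of $X$. Then $Z=BX-X\Theta$ satisfies

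$$\|Z\|_F\le\sqrt{3J}\,h/2\le\tau\varepsilon .\tag{12}$$

The columns of $X$ are eigenvectors of

$$B^\circ=X\Theta X^T+(I-XX^T)B(I-XX^T).$$

Moreover, $B-B^\circ=ZX^T+XZ^T(I-XX^T)$ has Frobenius norm at most $2\tau\varepsilon$.

Apply Lemma 4 to $B^\circ$ and $A=\mathcal L^0_B$, with the bound $2\varepsilon$. We obtain an orthogonal $U_1$ containing the columns of $X$, with $\operatorname{rank}(U_1-U_0)=O(J^5\tau^{-4})$. We also obtain $A'\in\operatorname{sd}U_1$ with $\|B-A'\|_\bullet\le\|N\|_\bullet+6\tau\varepsilon$.

Let $N_1$ be the off-diagonal part of $U_1^TBU_1$. By Lemma 1,

$$\|N_1\|_F\le\|N\|_F+6\tau\varepsilon,\qquad \|N_1\|\le(2+12\tau)\varepsilon\le3\varepsilon .\tag{13}$$

If $\mathbf s_J=\mathbf 0$, the other columns of $U_1$ are orthogonal to $\mathbf s$ and $B\mathbf s$. Then $U_1$ is already a solution. From now on assume $\mu=\|\mathbf s_J\|>0$.

*Step 3. An exact reduction.* For each $j\le J$, choose a Ritz vector $\mathbf v_j\in V_j$ with $|\mathbf v_j^T\mathbf s|\ge\|\mathbf s_j\|/\sqrt2$. Call all the other columns of $X$ *frozen*; they will not be changed again.

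Let $\mathcal H$ be the span of the columns of $U_1$ that are not frozen, and use these columns as its basis. Let $B_{\mathcal H}$ be the compression of $B$ to $\mathcal H$, and let $N_{\mathcal H}$ be its off-diagonal part. The projection of $\mathbf s$ onto $\mathcal H$ is

$$\mathbf s_{\mathcal H}=\sum_{j\le J}(\mathbf v_j^T\mathbf s)\mathbf v_j+\sum_{j>J}\mathbf s_j .$$

The difference $\mathbf s-\mathbf s_{\mathcal H}$ is a combination of frozen Ritz vectors, so (11) gives $B(\mathbf s-\mathbf s_{\mathcal H})\perp\mathcal H$. Thus, for a unit vector of $\mathcal H$, equation (3) for $(B,\mathbf s)$ is the same as equation (3) for $(B_{\mathcal H},\mathbf s_{\mathcal H})$.

Again by (11), each $\mathbf v_j$ is an eigenvector of $B_{\mathcal H}$. The corresponding rows and columns of $N_{\mathcal H}$ therefore vanish.

Let $\Omega$ be diagonal, with entry $\mu/(\sqrt2\,|\mathbf v_j^T\mathbf s|)\le1$ at $\mathbf v_j$ and entry 1 elsewhere. Then $\Omega N_{\mathcal H}=N_{\mathcal H}$, and

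$$\mathbf w:=\Omega\mathbf s_{\mathcal H}=\sum_{j\le J}\pm\frac\mu{\sqrt2}\,\mathbf v_j+\sum_{j>J}\mathbf s_j .$$

The component of $\mathbf w$ in each window has norm at most $\mu$, whereas $\|\mathbf w\|^2\ge J\mu^2/2$.

*Step 4. The weighted vector is spread.* We shall apply Proposition 1 with $\tau$ and $3\varepsilon$ in place of $\delta$ and $\varepsilon$. Accordingly, put $\eta=(\tau/60)^2$ and $\Delta=4200\,\varepsilon/\tau$.

Fix $t\in\mathbb R$. Let $\Pi$ be the orthogonal projector onto the span of the basis vectors $\mathbf u$ of $\mathcal H$ with $|\mathbf u^TB\mathbf u-t|\le\Delta$. By (13),

$$\|(B-tI)\Pi\|\le\Delta+3\varepsilon\le2\Delta .$$

Put $\rho=4\Delta/\sqrt\eta$. Write $\mathbf w=\mathbf w'+\mathbf w''$, where $\mathbf w'$ is the component in the spectral subspace of $B$ belonging to $[t-\rho,t+\rho]$. Then $\mathbf w''=(B-tI)\mathbf y$ for some $\mathbf y$ with $\|\mathbf y\|\le\|\mathbf w\|/\rho$. Hence

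$$\|\Pi\mathbf w''\|\le\frac{2\Delta}{\rho}\|\mathbf w\|=\frac{\sqrt\eta}2\|\mathbf w\| .$$

The interval $[t-\rho,t+\rho]$ meets at most $2\rho/h+2$ windows. Therefore

$$\|\mathbf w'\|^2\le\frac{4\rho/h+4}{J}\,\|\mathbf w\|^2\le\frac{c_1}{\tau^3\sqrt J}\,\|\mathbf w\|^2,$$

where $c_1$ is absolute. Choose $J=\lceil c_2\tau^{-10}\rceil$, with $c_2$ an absolute constant large enough that the last factor is at most $\eta/4$. Then $\|\Pi\mathbf w\|^2\le\eta\|\mathbf w\|^2$ for every $t$. So $\mathbf w/\|\mathbf w\|$ is $(\eta,\Delta)$-spread for $\operatorname{diag}B_{\mathcal H}$.

*Step 5. Conclusion.* Proposition 1 provides a new basis of $\mathcal H$ whose vectors satisfy (3). Together with the frozen columns, they form an orthogonal matrix $U$ with $\mathcal L_B\mathbf s=B\mathbf s$.

The error on $\mathcal H$ is at most $\|N_{\mathcal H}\|_\bullet+3\tau\varepsilon\le\|N_1\|_\bullet+3\tau\varepsilon$. The remaining error is the part of $N_1$ in the frozen rows and columns. By (12), its Frobenius norm is at most $\sqrt2\,\|Z\|_F\le2\tau\varepsilon$. Using (13), we conclude that

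$$\|B-\mathcal L_B\|_F\le\|N\|_F+11\tau\varepsilon,\qquad \|B-\mathcal L_B\|\le(2+17\tau)\varepsilon .$$

Finally,

$$\operatorname{rank}(U-U_0)=O(J^5\tau^{-4})+O(\tau^{-4}\log(2/\tau))=O(\delta^{-54}),$$

and Lemma 1 gives the reflections. □

## 6. Lower bounds on the number of reflections

In this section $U_0=I$. We allow more freedom than Problem 1 does, so that the hybrid construction of [1] is covered.

Call $\tilde B$ *$p$-admissible* for $(B,\mathbf s)$ if $\sigma\tilde B\mathbf s=B\mathbf s$ for some $\sigma>0$, and $\tilde B\in\operatorname{sd}U$ for some orthogonal $U$ with $\operatorname{rank}(U-I)\le p$. The matrix $\tilde B$ need not be a projection of $B$.

**Lemma 5.** *Let $D$ be diagonal with distinct positive entries, let $N$ be symmetric and hollow, and let $\mathbf s\neq\mathbf 0$. Suppose that, along a sequence $t\downarrow0$, there are $p$-admissible matrices $\tilde B_t$ for $(D+tN,\mathbf s)$ with*

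$$\|D+tN-\tilde B_t\|_F\le Ct\|N\|_F .$$

*Then there is a symmetric $E$ such that*

$$\|N-E\|_F\le C\|N\|_F,\qquad (N-E)\mathbf s\in\operatorname{span}\{D\mathbf s\}.\tag{14}$$

*Moreover, the skew-symmetric matrix with entries $K_{ij}=E_{ij}/(d_j-d_i)$, $i\ne j$, has rank at most $2p$. After deleting the rows and columns of at most $2p$ suitable indices, it has rank at most $p$.*

**Proof.** Write $\tilde B_t=D+tE_t$. Along a subsequence, $E_t\to E$. Since $(N-E_t)\mathbf s$ is a multiple of $(D+tN)\mathbf s$, we obtain (14).

For small $t$, the eigenvalues of $\tilde B_t$ are simple. By first-order perturbation theory, its eigenvectors can be ordered and signed to form a matrix $Q_t=I+tK+o(t)$. The transform of $\tilde B_t$ is then $U_t=Q_t\Pi$, where $\Pi$ is a signed permutation matrix, constant along a further subsequence.

Since $U_t\to\Pi$, we have $\operatorname{rank}(\Pi-I)\le p$. Consequently $\operatorname{rank}(Q_t-I)=\operatorname{rank}(U_t-\Pi)\le2p$, and so $\operatorname{rank}K\le2p$.

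The cycle decomposition of $\Pi$ shows that it fixes all but at most $2p$ coordinate vectors. On the fixed ones, $Q_t-I$ agrees with $U_t-I$. The corresponding columns of $K$ therefore have rank at most $p$. □

**Theorem 2.** *For every $C\ge1$ there are a nondiagonal pd matrix $B$ and a vector $\mathbf s$ such that every 3-admissible $\tilde B$ satisfies*

$$\|B-\tilde B\|_F>C\,\|B-\operatorname{diag}B\|_F .$$

**Proof.** Suppose that the statement fails for some $C$. Let $n\ge4$ be even, and let $s_i=n^{-1/2}$ for all $i$. Let $u_i=s_i$ on the first half of the indices and $u_i=-s_i$ on the second half.

For $i\ne j$, put $N_{ij}=1/(n/2-1)$ if both indices lie in the first half, and $N_{ij}=-1/(n/2-1)$ if both lie in the second. All other entries are zero. Then $N\mathbf s=\mathbf u$ and $\|N\|_F\le2$.

For $d_i=R^i$ with $R>1$, Lemma 5 gives a matrix $E$ with $\|E\|_F\le\Gamma:=2(C+1)$. It also gives a set $S$ of at most six indices outside which $K$ has rank at most 3. A skew-symmetric matrix has even rank, so this rank is at most 2. Hence, for $i<j<k<l$ outside $S$,

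$$K_{ij}K_{kl}-K_{ik}K_{jl}+K_{il}K_{jk}=0 .$$

Multiply by $d_jd_l$ and let $R\to\infty$ along a sequence on which $S$ is constant and $E$ converges. The last two terms tend to zero, and $D\mathbf s/\|D\mathbf s\|\to\mathbf e_n$. The limit, still called $E$, satisfies

$$E_{ij}E_{kl}=0\quad(i<j<k<l\text{ outside }S),\qquad (E\mathbf s)_i=u_i\quad(i<n).$$

Thus the intervals $[i,j]$ with $i<j$ outside $S$ and $E_{ij}\ne0$ intersect pairwise. They therefore have a common index $c$.

Add $c$ and $n$ to $S$, so that $|S|\le8$. Let $A$ and $A'$ be the sets of indices outside $S$ that are smaller and larger than $c$, respectively. The blocks $E_{AA}$ and $E_{A'A'}$ are diagonal. With $\gamma=4\Gamma/\sqrt n$, we obtain

$$\|E_{AA'}\mathbf s_{A'}-\mathbf u_A\|\le\gamma,\qquad \|E_{A'A}\mathbf s_A-\mathbf u_{A'}\|\le\gamma .\tag{15}$$

Since $E$ is symmetric, (15) gives $|\mathbf s_A^T\mathbf u_A-\mathbf s_{A'}^T\mathbf u_{A'}|\le2\gamma$. Since $\mathbf s^T\mathbf u=0$, we also have $|\mathbf s_A^T\mathbf u_A+\mathbf s_{A'}^T\mathbf u_{A'}|\le8/n$.

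One of the two sets, say $A$, lies in a single half of the indices. Hence

$$\|\mathbf s_A\|^2=|\mathbf s_A^T\mathbf u_A|\le\gamma+4/n .$$

By (15),

$$1-\|\mathbf s_A\|^2-8/n\le\|\mathbf u_{A'}\|^2\le(\gamma+\Gamma\|\mathbf s_A\|)^2 .$$

As $n\to\infty$, the left side tends to 1 and the right side to 0, a contradiction. □

**Theorem 3.** *Let $p\ge1$ and $n=2^{256p}$. There are a nondiagonal pd matrix $B$ of order $n$ and a vector $\mathbf s$ such that every $p$-admissible $\tilde B$ satisfies*

$$\|B-\tilde B\|_F>\Big(1+\frac1n\Big)\|B-\operatorname{diag}B\|_F .$$

**Proof.** Put $m=256p$ and $R=4n^{3/2}$. Index the coordinates by binary strings $i=(i_1,\dots,i_m)$, and set

$$s_i=n^{-1/2},\qquad d_i=1+\sum_{l=1}^m i_lR^{1-l}.$$

If $i$ and $j$ first differ at position $l$, put $N_{ij}=2^{l-m}$. For such a pair,

$$\tfrac12R^{1-l}\le|d_i-d_j|\le2R^{1-l}.\tag{16}$$

Let $N$ have zero diagonal. Each position $l$ contributes 1 to each row sum, so $N\mathbf s=m\mathbf s$.

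For a string $a$ of length less than $m$, let $M^a$ denote the part of a matrix $M$ on the pairs whose longest common prefix is $a$. There are $n-1$ such strings, and $\|N^a\|_F^2=2$ for each of them.

Suppose that the theorem fails. Then Lemma 5 applies with $C=1+1/n$ and gives matrices $E$ and $K$. We bound $\operatorname{tr}(NE)$ from above and $\|E\|_F$ from below.

Fix $l$, and let $K'$ be the block diagonal part of $K$ whose blocks correspond to the prefixes of length $l-1$. By (16),

$$\|K-K'\|_F\le2R^{l-2}\|E\|_F .$$

Since $\operatorname{rank}K\le2p$, at most $2p$ singular values of $K'$ exceed this bound. So at most $2p$ blocks of $K'$ have larger spectral norm. For each other prefix $a$ of length $l-1$, (16) gives

$$\|E^a\|_F\le2R^{1-l}\cdot\sqrt n\cdot2R^{l-2}\|E\|_F=\|E\|_F/n .$$

There are at most $2pm$ exceptional prefixes in all. Applying the Cauchy–Schwarz inequality to them, we obtain

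$$\operatorname{tr}(NE)\le\sqrt2\sum_a\|E^a\|_F\le\sqrt2\,(\sqrt{2pm}+1)\|E\|_F\le34p\,\|E\|_F .\tag{17}$$

The numbers $d_i$ have variance at least $1/4$ and mean square at most $2.6$. The sine of the angle between $\mathbf s$ and $D\mathbf s$ is therefore at least $0.3$. By (14), $E\mathbf s\in m\mathbf s+\operatorname{span}\{D\mathbf s\}$, and so

$$\|E\|_F\ge\|E\mathbf s\|\ge0.3\,m\ge76p .$$

Together with (17), this gives

$$\|N-E\|_F^2-\|N\|_F^2\ge\|E\|_F\,(\|E\|_F-68p)>600 .$$

But (14) bounds the left side by $(3/n)\|N\|_F^2<6$, a contradiction. □

Theorems 2 and 3 prove the lower bound in (4). In particular, no number of reflections independent of $n$ solves Problem 1 with $C=1$ for all data.

## 7. The convergent algorithm

Fix a real orthogonal transform $U_0$, a number $\delta\in(0,1]$ and a pd matrix $B_0$. At step $k$ of (1), apply Theorem 1 to $B_k$, to the direction $-B_k^{-1}\mathbf g_k$ and to $U_0$. Call the resulting algebra $\mathcal L^{(k)}$, and take $\tilde B_k=\mathcal L^{(k)}_{B_k}$. Each algebra is built from the same $U_0$, so reflections do not accumulate.

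**Corollary 1.** *Let $f$ be continuously differentiable and bounded below. Assume that the steps satisfy the Armijo–Goldstein (Wolfe) conditions [1, (36)] and that $\|\mathbf y_k\|^2/\mathbf y_k^T\mathbf s_k$ is bounded.*

*Then the method either stops at a stationary point or satisfies $\liminf_k\|\mathbf g_k\|=0$. At every step,*

$$\tilde B_k^{-1}\mathbf g_k=B_k^{-1}\mathbf g_k,\qquad \|B_k-\tilde B_k\|_F\le(1+\delta)\,\|B_k-\mathcal L^0_{B_k}\|_F .$$

*Apart from $U_0$, the matrix $\tilde B_k$ is described by $O_\delta(n)$ numbers. A product with $\tilde B_k$ or its inverse costs one product with each of $U_0$ and $U_0^T$, and $O_\delta(n)$ further operations.*

**Proof.** The projection of a pd matrix is pd and has the same trace. By Hadamard's inequality, its determinant is at least as large.

Under the stated assumptions, [1, Theorem 3 and Remark 5] give $\liminf_k\|\mathbf g_k\|=0$ whenever $\operatorname{tr}\tilde B_k\le\operatorname{tr}B_k$, $\det\tilde B_k\ge\det B_k$ and (2) hold for all $k$. Theorem 1 supplies (2), with $\sigma_k=1$, and the remaining assertions. □

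**Remark 3.** Corollary 1 bounds the cost of storing and applying $\tilde B_k$, not the cost of finding $\mathcal L^{(k)}$. We have a cheap iteration for the latter only in the spread case (Remark 2). The constants in Theorem 1 have not been optimized and are far too large for computation. We have not determined the true growth of $p(\delta)$, nor whether four reflections already guarantee some bounded loss.

## References

[1] S. Cipolla, C. Di Fiore, F. Tudisco, P. Zellini, Adaptive matrix algebras in unconstrained minimization, Linear Algebra Appl. 471 (2015) 544–568.

[2] S. Cipolla, C. Di Fiore, P. Zellini, Low complexity matrix projections preserving actions on vectors, Calcolo 56 (2019), article 8.

[3] S. Cipolla, C. Di Fiore, P. Zellini, A variation of Broyden class methods using Householder adaptive transforms, Comput. Optim. Appl. 77 (2020) 433–463; arXiv:1906.00034.

[4] C. Di Fiore, S. Fanelli, F. Lepore, P. Zellini, Matrix algebras in quasi-Newton methods for unconstrained minimization, Numer. Math. 94 (2003) 479–500.

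[5] C. Rusu, Approximate eigenvalue decompositions of linear transformations with a few Householder reflectors, arXiv:1811.07624.

[6] L. Greengard, V. Rokhlin, A fast algorithm for particle simulations, J. Comput. Phys. 73 (1987) 325–348.

[7] M.J.D. Powell, A new algorithm for unconstrained optimization, in: J.B. Rosen, O.L. Mangasarian, K. Ritter (Eds.), Nonlinear Programming, Academic Press, New York, 1970, pp. 31–65.
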